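# Constant-Factor Multicast Scheduling in Cache-Assisted Wireless Networks with Independent Shadowing and Frequent Placement Opportunities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station multicasts a file segment, during its finite lifetime, to requesting users and to $m$ wireless cache nodes that can serve later requests. Minimizing the transmission cost is a Markov decision process with $2^m$ cache states. We show that this curse of dimensionality can be avoided at a bounded loss when shadowing is independent across nodes and transmissions, with arbitrary finitely supported laws. Let $\rho>0$ be the fraction of arrivals that are proactive opportunities for the segment or requests from outside all cache regions. We construct a polynomial-time policy whose expected cost is $O(1/\rho)$ times the optimum, regardless of $m$, the lifetime and the channel laws. The ratio is thus an absolute constant if proactive opportunities are at least as frequent as requests. It is also an absolute constant, for every $\rho$, if the base station may multicast on cache hits. Against a scheduler that knows all future cache channels, the loss grows by at most an iterated logarithm. Under arbitrarily correlated shadowing, no polynomial-time policy has a constant ratio unless NP = RP. Our constants are large and are not optimized.

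## I. Introduction

A cache node without a wired backhaul has to be filled over the downlink. A stronger multicast fills more nodes and saves later transmissions, while waiting may bring better channels. Lv, Huang and Wang [1] formulated this trade-off as a finite-horizon Markov decision process (MDP) and raised the design and analysis of low-complexity policies as an open issue. This paper asks whether a polynomial-time policy can stay within a fixed factor of the optimum as the network grows.

### A. Related Works

In [1], the value function is replaced by a sum of single-node terms, and the error of that replacement is bounded. The approach is extended to finite caches in [2]. The bounds in [1] do not give a constant performance ratio: Section V has an instance on which its policy loses a factor $\Omega(m/\log m)$. Structural results and low-complexity policies for other caching MDPs appear in [3], [4]. The throughput and delay of opportunistic multicast are studied in [5].

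Our problem is a stochastic covering problem with waiting costs. General algorithms for related problems have logarithmic ratios [6]. For multiprocessor scheduling with independent random successes, a doubling scheme gives a doubly logarithmic ratio [7]. In both models the outcome of an action is seen after it is paid for, whereas a base station sees the channel first. Comparisons with a clairvoyant decision maker are known as prophet inequalities. For cost minimization their ratio can be unbounded even for a single purchase [8], [9]. To our knowledge, no polynomial-time policy with a ratio independent of $m$ and of the channel laws was known for the MDP studied here.

We borrow several tools. Conditioning a product distribution on a moderately unlikely event changes few of its marginals, as used in [10]. Bounding a selection gain by information appears in [11]. We also use rejection sampling to simulate one distribution from another, as in [12], and a standard sampling property of subadditive functions [13].

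### B. Our Contributions

The first three items assume independent shadowing and unlimited cache space.

- We give a polynomial-time policy with ratio $O(1/\rho)$ for joint reactive and proactive multicast, where each segment has its own proactive opportunities. The purely reactive problem of [1] is the case in which $\rho$ is the fraction of uncovered users. If multicasts are allowed on cache hits, the ratio is $O(1)$ for every $\rho$.
- The main step is an information-theoretic reduction. All but very few nodes can be served, at constant loss, by a fixed sequence of multicasts followed by simple channel-selection rules. Value iteration is then affordable on the remaining nodes.
- With one additional iterated-logarithm factor, the same guarantees hold against a scheduler that predicts all cache channels perfectly.
- The guarantees lose a factor $\chi$ if the nodes split into $\chi$ internally independent classes. Under arbitrary correlation, a logarithmic loss is unavoidable unless NP = RP.

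## II. System Model

### A. Network Model

A cell contains one base station (BS) and $m$ initially empty cache nodes with disjoint service regions. Cache space is not limited, so we consider one file segment at a time.

During the lifetime, requests arrive as a Poisson process. Proactive opportunities for the segment arrive as an independent Poisson process, possibly of rate zero. Every arrival is called a *stage*, and the number of stages is Poisson with mean $\mu$.

Stage $t$ has a type $\omega_t\in\{0,\dots,m\}$. Type $i\ge1$ is a request in the region of node $i$. It is a *hit* if node $i$ holds the segment and a *miss* otherwise. Type $0$, called a *free stage*, is a proactive opportunity or a request from outside all regions. Let $\rho=\Pr(\omega_t=0)$.

In the *standard protocol*, the BS transmits only at misses and free stages. In the *extended protocol*, it may also transmit at hits.

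### B. Downlink Physical Layer Model

As in the scheduling algorithm of [1], receivers are ordered by their large-scale channel gain, and a multicast decoded by one receiver is decoded by every stronger one. The *threshold* of a receiver is the least transmission cost at which it decodes, optimized over power and symbol number. Hence a multicast of *level* $x$ costs $x$ and reaches the receivers with threshold at most $x$.

Let $X_{it}$ be the threshold of node $i$ at stage $t$. Let $Y_t$ be that of the user, with $Y_t=0$ at a proactive opportunity. The BS observes $\omega_t$, $Y_t$ and all $X_{it}$, and then chooses a level $x_t$. At misses and free stages it must choose $x_t\ge Y_t$. Our results hold whether storing a decoded segment is compulsory or optional.

**Assumption 1 (Independent Shadowing).** The pairs $(\omega_t,Y_t)$ are i.i.d. with $\mathbb E Y_t<\infty$. The $X_{it}$ are independent over $i$ and $t$. The pairs, the $X_{it}$ and the stage times are mutually independent. The distribution function $F_i$ of $X_{it}$ is supported on finitely many positive numbers.

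The input consists of the $F_i$, the mean miss costs $\bar h_i=\mathbb E[Y_t1\{\omega_t=i\}]$, $\rho$ and $\mu$, all given by rationals in binary. A policy is *polynomial-time* if its offline computation and its computation at each stage are polynomial in the input length. It may toss coins of rational bias. Throughout, $O(\cdot)$ hides absolute constants only.

**Remark 1.** Without proactive opportunities, the standard protocol is the reactive problem of [1] for one segment. The proactive slots of [1] are periodic and shared among files. We do not treat that sharing.

## III. Problem Formulation and Main Results

### A. Scheduling over the File Lifetime

**Problem 1.** Minimize $\mathbb E\sum_t x_t$ over all causal policies.

Let $W$ be the optimal value. Let $W_c\le W$ be the optimal value for a *clairvoyant* scheduler, which knows all stage times and all $X_{it}$ in advance but learns $(\omega_t,Y_t)$ only at stage $t$. Every policy pays at least $W_0=\mu\,\mathbb E[Y_t1\{\omega_t=0\}]$ for the uncovered users.

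**Theorem 1 (Constant-Factor Scheduling).** Suppose Assumption 1 holds. Let $\bar\rho=\rho>0$ in the standard protocol and $\bar\rho=1$ in the extended protocol. There is an absolute constant $C$ such that, given a rational $\varepsilon\in(0,1]$, one can construct a polynomial-time causal policy with expected cost at most
$$W_0+C\Big[\varepsilon W_0+\Big(\frac1\varepsilon+\frac1{\bar\rho}\Big)(W-W_0)\Big].\tag{1}$$
In particular, $\varepsilon=1$ gives cost $O(W/\bar\rho)$.

A small $\varepsilon$ keeps the bound informative when the unavoidable cost $W_0$ dominates. Next, let $\log^*$ denote the iterated logarithm, taken to be at least one.

**Theorem 2 (Value of Channel Prediction).** Under the same assumptions, there is a polynomial-time causal policy satisfying (1) with $W$ replaced by $W_c$ and $C$ replaced by $O(\log^*(m\mu))$.

### B. Placement with a Fixed Stage Number

We derive both theorems from a problem without users.

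**Problem 2 (Placement).** There are $n$ stages, and node $i$ has a waiting cost $h_i$ per stage. At every stage the BS sees the $X_{it}$ and chooses $x_t\ge0$. Let $T_i$ be the first stage with $X_{it}\le x_t$. Minimize
$$\mathbb E\Big[\sum_{t\le n}x_t+\sum_i h_i\min\{T_i,n\}\Big].$$

Write $\mathrm{OPT}$ and $\mathrm{OPT}_c$ for the causal and clairvoyant optima.

**Theorem 3.** Under Assumption 1, Problem 2 has a polynomial-time causal policy of cost $O(\mathrm{OPT})$, and one of cost $O(\log^*(mn))\,\mathrm{OPT}_c$.

**Lemma 1.** Theorem 3 implies Theorems 1 and 2.

*Proof.* See Appendix A. ∎

## IV. Low-Complexity Solution

Discard the nodes with $h_i=0$ and round every threshold up to a power of four. Rounding increases both optima by a factor of at most four, and a policy for the rounded instance does at least as well on the original one.

Several rules can run simultaneously. Each keeps its own record of the nodes it has reached, and the BS uses the largest proposed level. The resulting cost is at most the sum of their costs. All rules are cut off after stage $n$.

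### A. Solo and Selective Delivery

Define
$$p_i=\min\Big\{h_in,\ \min_x\Big(x+\frac{h_i}{F_i(x)}\Big)\Big\},\qquad \tau_i=\frac{p_i}{h_i},\qquad \theta_i=\Big\lfloor\frac{\tau_i}8\Big\rfloor.\tag{2}$$
The *solo rule* for node $i$ follows the minimizer in (2). It either never transmits, or transmits once at level $x$ as soon as $X_{it}\le x$. Started at any stage, it costs at most $p_i$ in expectation, including waiting.

Call node $i$ *lucky* if $X_{it}<p_i/2$ for some $t\le\theta_i$. By (2), $F_i(x)<2/\tau_i$ for $x<p_i/2$, so
$$\Pr(i\text{ is lucky})\le 1/4.\tag{3}$$
Note that $\theta_i+1\le n$. An unlucky node therefore forces a transmission of cost at least $p_i/2$, or a waiting cost of at least $h_i(\theta_i+1)>p_i/8$. Every node also waits for at least one stage. Hence
$$\max\Big\{\max_ip_i,\ \sum_ih_i\Big\}\le 11\,\mathrm{OPT}_c.\tag{4}$$

Nodes can also share transmissions if the BS waits for stages that favor many of them. Define the *weight*
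$$a(y)=\max\{1,\lceil\log_2(1/y)\rceil\},\qquad y>0.$$
It is nonincreasing and satisfies $a(y/2)\le a(y)+1$. The next lemma says that using one stage in $2^w$ serves about $w$ units of weight per transmission.

**Lemma 2 (Selective Delivery).** Let $c$ be a level, $v\ge1$ a power of two and $w\ge1$ an integer. Let $V$ be a set of nodes with $p_i\le2c$ and $q_i=F_i(c)>0$. There is a causal rule for $V$ whose expected cost, including waiting, is
$$O\Big(cv+\sum_{i\in V}\Big[\frac cw\,a(vq_i)+h_iv2^w\Big]\Big).$$
Its computation per stage is polynomial in the input length, $w$ and $\log v$.

*Proof.* See Appendix B. ∎

### B. Transmission Plans

Fix a power of four $B$ that is at least the left side of (4). It serves as a guess of the optimal cost. The level of *depth* $d\ge0$ is $c_d=B4^{-d}$. Put
$$q_{id}=F_i(c_d),\qquad d_i=\max\{d:c_d\ge p_i/2\}.$$
Then $p_i/2\le c_{d_i}<2p_i$.

**Definition 1 (Scale).** For an integer $K\ge1$, node $i$ has *scale $K$* if $p_i\ge B/K$ and $h_i\ge B2^{-K}$.

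Let $S$ be a set of nodes of scale $K$, and put $L=\lfloor\log_4(2K)\rfloor$ and $J=\lceil\log_2K\rceil$. Every $i\in S$ has $d_i\le L$ and $\tau_i\le2^K$.

A *ladder* is a sequence $N_0,\dots,N_L$ with $N_0=1$ and $N_{d+1}/N_d\in\{2,4,8\}$. It describes a fixed sequence of $N_L$ multicasts, the $t$-th of which has depth $\ell(t)=\min\{d:N_d\ge t\}$. Define
$$s_i(t)=\prod_{k=1}^{\min\{t,N_{d_i}\}}(1-q_{i,\ell(k)}),\qquad G_i(t)=h_i\sum_{k=0}^{t-1}s_i(k)^2.$$
For $0\le d\le L$ and $j\ge1$, define
$$w_j=2^{j+2},\qquad D_{d,j}=N_d2^{w_j},\qquad \lambda_{d,j}=c_d/w_j.$$
We call $\lambda_{d,j}$ a *price*.

**Definition 2 (Plan).** A plan for $S$ consists of a ladder, a set of *services* and one option for each node. A service is a triple $(d,j,v)$ with $0\le d\le L$, $1\le j\le J$ and $v\in[1,N_d]$ a power of two. The options of node $i$ are:

- solo delivery from a time $t\ge0$, with charge $G_i(t)+s_i(t)^2p_i$;
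- a service $(d,j,v)$ of the plan with $d\le d_i$, $q_{id}>0$ and $D_{d,j}\ge N_{d_i}$, with charge $G_i(D_{d,j})+s_i(D_{d,j})^2\lambda_{d,j}\,a(vq_{id})$.

The *value* of the plan is $\sum_dc_dN_d$, plus an opening cost $c_dv$ for each service, plus all node charges.

**Lemma 3 (Executing a Plan).** A plan yields a causal rule for $S$ whose expected cost is at most a constant times the value of the plan.

*Proof.* For $t\le N_L$, transmit at depth $\ell(t)$ in both stages $2t-1$ and $2t$. This costs at most $2\sum_dc_dN_d$. Node $i$ is still empty after stage $2t$ with probability at most $s_i(t)^2$, and its expected waiting cost up to then is at most $2G_i(t)$.

If a node with solo time $t$ is empty after stage $2t$, start its solo rule. For each service $(d,j,v)$, start Lemma 2 after stage $2D_{d,j}$ on its assigned empty nodes, with parameters $(c_d,v,w_j)$. The waiting term of Lemma 2 is covered because
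$$s_i(D_{d,j})^2h_iv2^{w_j}\le s_i(D_{d,j})^2h_iD_{d,j}\le G_i(D_{d,j}).\qquad∎$$

**Lemma 4 (Finding a Plan).** A plan whose value is within a constant factor of the minimum can be found deterministically, in time polynomial in $K$ and the input length.

*Proof.* See Appendix C. ∎

### C. Bound on the Value of the Best Plan

Let $\Lambda(K)$ be the least power of two that is at least $8(L+1)^2J$, so that $\Lambda(K)=O(\log^3K)$. Fix an absolute constant $K_*\ge2$ such that $3\Lambda(K)\le K/2$ for all $K\ge K_*$.

**Lemma 5 (Scale Reduction).** Let $K\ge K_*$ and $B\ge4\,\mathrm{OPT}_c$. If every node of $S$ has scale $K$ but not scale $3\Lambda(K)$, then $S$ has a plan of value $O(B)$.

*Proof.* See Appendix D. ∎

The idea is as follows. An optimal schedule can reach a node much more reliably than a fixed ladder only if it carries information about that node's channels. By independence, this information, summed over the nodes, is bounded by the entropy of the schedule. Lemma 2 lets a causal rule obtain a comparable selection gain at comparable cost. The proof also fixes the coarse shape of the schedule, which leaks up to $\Lambda(K)$ further nats. The excluded nodes are those for which this leak is too expensive.

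### D. Scheduling Algorithm

Let $C_1$ be a constant such that, under the hypotheses of Lemma 5, Lemma 4 returns a plan of value at most $C_1B$.

**Algorithm 1.**

- **Step 1:** Let $B$ be the least power of four that is at least the left side of (4).
- **Step 2:** Assign the solo rule to all nodes with $p_i<B/m$. Set $K=K_0:=m+\lceil\log_2(mn)\rceil$.
- **Step 3:** Repeat the following three times, stopping early if $K<K_*$. Use Lemma 4 to compute a plan for the unassigned nodes that do not have scale $3\Lambda(K)$. If its value exceeds $C_1B$, multiply $B$ by four and restart from Step 2. Otherwise assign these nodes to the plan and replace $K$ by $3\Lambda(K)$.
- **Step 4:** Put $n'=\min\{n,2^K\}$. Solve Problem 2 for the remaining nodes by value iteration with horizon $n'$, allowing only level zero and the powers of four in $[B/(4n'),n'B]$. Nodes still empty after stage $n'$ switch to their solo rules.
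- **Step 5:** Run all the resulting rules simultaneously.

*Proof of Theorem 3.* A node left by Step 2 has $p_i\ge B/m$ and $h_i\ge p_i/n\ge B/(mn)$, so it has scale $K_0$. By Lemma 5, no restart occurs once $B\ge4\,\mathrm{OPT}_c$. With (4), the final $B$ is therefore $O(\mathrm{OPT}_c)$. There are $O(\log(2m))$ restarts, since $\mathrm{OPT}_c\le\sum_ip_i$. Step 2 costs at most $B$, and each plan costs $O(B)$ by Lemma 3.

In Step 4, the total waiting cost is at most $n'B$, so higher levels are never needed. Raising smaller positive levels to the least allowed one adds at most $B$. The restricted optimum is thus at most $\mathrm{OPT}+B$. If $n'<n$, a node that switches to its solo rule has already incurred $h_in'\ge B\ge p_i$. The switch at most doubles the cost, so the total is $O(\mathrm{OPT})$.

Since $\sum_ih_i\le B$, at most $2^K$ nodes enter Step 4. Each threshold matters only through $O(K)$ allowed levels. Value iteration therefore takes $2^{O(K2^K)}$ times a polynomial in the input length. For large $K_0$, three rounds give $K=O((\log\log\log K_0)^3)$, so $K2^K=o(\log K_0)$. As $K_0$ is polynomial in the input length, so is the whole algorithm.

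For the second claim, repeat Step 3 until $K<K_*$. This takes $O(\log^*(mn))$ rounds, each of cost $O(B)$. At most $2^{K_*}$ nodes remain, and their solo rules cost $O(B)$ in total. ∎

## V. Correlated Shadowing and Linear Approximation

**Corollary 1 (Local Correlation).** Relax Assumption 1 by allowing the thresholds within a stage to be dependent. Suppose the nodes are given in $\chi$ classes, with mutually independent thresholds inside each class. Then Theorems 1–3 hold with their constants multiplied by $\chi$.

*Proof.* Apply Theorem 3 to each class and run the policies simultaneously. The optimum for one class is at most the optimum for all nodes, because the other thresholds can be simulated conditionally on its own. Appendix A does not use independence across nodes. ∎

Some restriction on correlation is necessary.

**Proposition 1 (Arbitrary Correlation).** Let the threshold vector be i.i.d. over stages, with an arbitrary joint law given as a list. Unless NP = RP, no polynomial-time policy achieves ratio $o(\log m)$ for Problem 1 in either protocol, even when $\rho=1/2$.

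*Proof.* See Appendix E. ∎

The policy of [1] minimizes the current level plus one term for each node left empty. That term is the extra optimal future cost if the node were the only empty one, averaged over the number of remaining requests. This can greatly overestimate the cost of waiting.

**Example 1.** Let $m$ be large, $\mu=8m$ and $\rho=1/2$, with no proactive opportunities. Each region has probability $1/(2m)$ and user threshold $1$. Uncovered users have threshold $1/\mu$. Each $X_{it}$ equals $1$ or $m/16$ with equal probability.

Transmitting at level $1$ whenever permitted, until all nodes are filled, has expected total cost $O(\log m)$.

While at least half of the lifetime remains, a given region will see another request with probability at least $1-e^{-2}$. Each single-node term is then at least $(1-1/\mu)(1-e^{-2})>1/2$. With probability tending to one, the first stage falls in the first half of the lifetime and has at least $m/4$ nodes with the high threshold. The policy of [1] then pays $m/16$. Its ratio is $\Omega(m/\log m)$.

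## VI. Conclusion

Under independent shadowing, the cache-assisted multicast MDP has a polynomial-time constant-factor policy, provided that a fixed fraction of stages are free or that multicasts are allowed on hits. Exponential state enumeration is needed only for a very small set of nodes. The result concerns worst-case complexity, and its constants are too large to predict practical performance. It remains open whether the factor $1/\rho$ can be removed in the standard protocol, whether the iterated logarithm in Theorem 2 is needed, and whether shared proactive slots admit a constant ratio.

## Appendix A: Proof of Lemma 1

Define the *excess* cost of stage $t$ as $x_t-Y_t1\{\omega_t=0\}\ge0$. Let $\Delta=W-W_0$ and $\bar h(U)=\sum_{i\in U}\bar h_i$.

Suppose first that $\varepsilon\mu<1$. Serving only the users has expected excess at most $\mu\sum_i\bar h_i$. The first stage alone gives $\Delta\ge(1-e^{-\mu})\sum_i\bar h_i$. Hence this excess is at most $2\Delta/\varepsilon$.

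Otherwise consider Problem 2 with
$$n=\lfloor\varepsilon\mu\rfloor,\qquad \gamma=\max\{1/\varepsilon,1/\bar\rho\},\qquad h_i=\gamma\bar h_i.$$

*1) Lower bound.* A Poisson variable of mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$. Condition an optimal policy on having at least $n$ stages, and keep the first $n$. Their expected excess is at most $2\Delta$.

Treating the stage times and users as private randomness gives a policy for Problem 2. Its expected transmission cost is at most $\varepsilon W_0+2\Delta$. The set $U_{t-1}$ of empty nodes before stage $t$ is independent of $(\omega_t,Y_t)$. So the expected excess of stage $t$ is at least $\mathbb E\bar h(U_{t-1})$, and the waiting cost is at most $2\gamma\Delta$. Therefore
$$\mathrm{OPT}\le\varepsilon W_0+4\gamma\Delta.\tag{5}$$
The same argument applies to $\mathrm{OPT}_c$ with $\Delta=W_c-W_0$.

*2) Upper bound.* Take a policy for Problem 2 with expected cost $\Gamma$. Run it on the first $n$ free stages, or on the first $n$ stages in the extended protocol. Raise the level to $Y_t$ whenever a user must be served.

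For the analysis, extend the stages to an infinite i.i.d. sequence. An empty node $i$ causes an expected miss cost of at most $\bar h_i/\bar\rho\le h_i$ per stage of Problem 2. The excess until the policy ends is thus at most $\Gamma$ in expectation.

Let $U$ be the set that the policy leaves empty. Later misses cost at most $\mu\,\mathbb E\bar h(U)\le2\gamma n\,\mathbb E\bar h(U)\le2\Gamma$. The total cost is at most $W_0+3\Gamma$. Theorem 3 and (5) complete the proof. ∎

## Appendix B: Proof of Lemma 2

The rule has phases $k=0,\dots,\log_2v$. Put $v_k=v2^{-k}$ and $a_{ik}=a(v_kq_i)\le a(vq_i)+k$.

At the start of phase $k$, each remaining node with $a_{ik}>w/4$ leaves for its solo rule, at cost $p_i\le2c\le8ca_{ik}/w$. Pack the other remaining nodes into bins of total weight at most $v_kw/4$. If their total weight is $A_k$, first-fit packing uses at most $1+8A_k/(v_kw)$ bins. The bins are served simultaneously and stay fixed during the phase.

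Suppose $v_k>1$, and consider one bin. At each stage, mark the nodes with $X_{it}\le c$, thinning independently so that node $i$ is marked with probability $r_i=\min\{q_i,1/v_k\}$. Let $P$ be the law of the marked set $M$. Let $Q$ be the law that includes each node independently with probability $1/v_k$. Then
$$R(M):=\frac{Q(M)}{P(M)}\le\prod_{i\in M}\frac1{v_kr_i}\le2^{\sum_{i\in M}a_{ik}}.$$
If $R(M)\le2^w$, transmit at level $c$ with probability $2^{-w}R(M)$. Otherwise stay silent.

The probability of transmitting is $2^{-w}Q(R\le2^w)\le2^{-w}$. Fix a node $i$ of the bin. Under $Q$, the other marked nodes have expected weight at most $w/4$. By Markov's inequality, their weight is at most $3w/4$ with probability at least $2/3$. So node $i$ is reached with probability at least
$$2^{-w}Q(i\in M,\ R\le2^w)\ge\frac{2}{3\cdot2^wv_k}.$$
Let the phase last $3\cdot2^wv_k$ stages. Each bin makes at most $3v_k$ transmissions in expectation, and each node remains with probability at most $e^{-2}<1/4$.

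If $v_k=1$, wait until all nodes of the bin have $X_{it}\le c$ simultaneously, and transmit once. This event has probability at least $2^{-w}$ at each stage.

The expected cost of the transmissions and solo rules started in phase $k$ is therefore
$$O\Big(cv_k+4^{-k}\sum_{i\in V}\frac cw\,(a(vq_i)+k)\Big).$$
A node spends at most $7v2^w$ stages in the phases in expectation. Summing over $k$ proves the lemma. ∎

## Appendix C: Proof of Lemma 4

There are $3^L=K^{O(1)}$ ladders, so we may fix the ladder of an optimal plan. Since $s_i$ is constant from $N_{d_i}\le8^L$ onward, only solo times $t\le N_{d_i}$ matter, and all charges are computable in polynomial time.

Put $\sigma_i=s_i(N_{d_i})^2$. The charge of node $i$ at a service can be written as $g_i+\sigma_i\kappa$, where
$$g_i=G_i(N_{d_i})-\sigma_ih_iN_{d_i}\ge0,\qquad \kappa=h_iD_{d,j}+\lambda_{d,j}a(vq_{id}).$$

*1) Normalizing the plan.* With each service $(d,j,v)$, open all valid services $(d,j+r,v2^{-r})$ with $r\ge1$. This at most doubles the opening cost.

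Move a node from $(d,j,v)$ to $(d,j+1,v/2)$ as long as $v\ge2$, $j<J$ and $h_iD_{d,j+1}\le\lambda_{d,j+1}$. A move does not increase $\lambda a$, since $(a+1)/2\le a$. After a move, $h_iD\le\lambda a$. So the whole sequence of moves at most doubles the charge.

Next, give every node with $\kappa\ge p_i$ the solo time $N_{d_i}$. This again at most doubles its charge.

*2) Locality.* Suppose node $i$ now uses $(d,j,v)$ with $v\ge2$, and write $w=w_j\ge8$. From $\kappa<p_i$ we obtain $D_{d,j}<\tau_i\le2^K$, hence $j<J$. We also obtain $c_d<wp_i\le2wc_{d_i}$. Consequently
$$d_i-d<(j+3)/2,\qquad N_{d_i}/N_d\le(2w)^{3/2}.$$
The node stopped moving, so $h_iD_{d,j+1}>c_d/(2w)\ge p_i/(4w)$. Together these give
$$2^{w/4}\le\frac{2^w}{(2w)^{3/2}}<\frac{\tau_i}{N_{d_i}}<4w2^{2w}\le2^{3w}.$$
Thus $\tau_i/N_{d_i}>4$, and $k_i=\lfloor\log_2\log_2(\tau_i/N_{d_i})\rfloor$ satisfies
$$k_i-3\le j\le k_i,\qquad d_i-2k_i<d\le d_i.$$

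Group all nodes with $\tau_i/N_{d_i}>4$ by the pair $(k_i,\lfloor d_i/k_i\rfloor)$. Group $(k,g)$ needs services with $v\ge2$ only at pairs $(d,j)$ with $k-3\le j\le k$ and $(g-2)k<d<(g+1)k$. There are at most $12k=O(\log K)$ such pairs, and each pair belongs to at most 12 groups. At constant loss, each group can therefore pay for its own copies of these services. It needs only the largest size at each pair.

*3) Enumeration.* Suppose $M$ slots have costs whose sum lies in $(\beta/2,\beta]$. Round each cost up to a multiple of $\beta/M$, and call the result its budget. The budgets sum to at most $2\beta$, so there are at most $\binom{3M}{M}\le8^M$ budget vectors. In both uses below, $M=O(\log K)$, and it suffices to try the zero vector and $O(\log K)$ powers of two for $\beta$.

For services with $v=1$, use one slot per $j$, and open every $(d,j,1)$ with $c_d$ at most the slot's budget. This costs at most $4/3$ of the budget.

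For each such choice, optimize every group separately. Use one slot per pair $(d,j)$ of the group, and open the largest valid size that the budget covers. Each node takes its cheapest available option.

The enumeration is polynomial. It includes a choice that contains or enlarges every service used by the normalized plan, at a constant multiple of its opening cost. Enlarging a service never increases a charge. ∎

## Appendix D: Proof of Lemma 5

Write $\Lambda=\Lambda(K)$.

### 1) Removing cheap deliveries

For a node set $V$ and a threshold array $X$, let $Z(V,X)$ be the minimum over all schedules of
$$\sum_tx_t+\sum_{i\in V}h_i\min\{T_i,\theta_i+1\}.$$
It depends only on the entries with $t\le\theta_i$. It is nondecreasing in $V$ and $X$ and subadditive in $V$. Moreover, $\mathbb EZ(S,X)\le\mathrm{OPT}_c$.

Let $X'_{it}=\max\{X_{it},c_{d_i}\}$. Let $X''$ have the law of $X$ conditioned on no node being lucky. Its relevant entries are independent and stochastically dominate those of $X'$.

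Given the set of unlucky nodes, their rows are distributed as in $X''$. By (3), this set stochastically contains a uniformly random subset $V$ of $S$. Take $V$ independent of $X''$. Since $V$ and $S\setminus V$ have the same law,
$$\mathbb EZ(S,X)\ge\mathbb EZ(V,X'')\ge\tfrac12\mathbb EZ(S,X'')\ge\tfrac12\mathbb EZ(S,X').$$
By Markov's inequality, $Z(S,X')\le B$ with probability at least $1/2$.

From now on we use the array $X'$, with a minimizing schedule chosen as a function of it. When $Z\le B$, this schedule may be taken to use only depths $0,\dots,L$ and stages up to $2^K$. Only depths $d\le d_i$ can reach node $i$.

### 2) Fixing a profile

Suppose $Z\le B$. The number of transmissions of depth at most $d$ is at most $4^d$. Round it up to a power of two $m_d\ge1$. Then $m_d\le4^d$ and $\sum_dc_dm_d\le4B$. Define
$$N_d=\max_{d'}\ m_{d'}\min\{2^{d-d'},8^{d-d'}\}.$$
This is a ladder with $N_d\ge m_d$. Since $c_d\min\{2^{d-d'},8^{d-d'}\}=c_{d'}2^{-|d-d'|}$,
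$$\sum_dc_dN_d\le12B.\tag{6}$$

For $1\le j\le J$, let *block* $(d,j)$ be the set of depth-$d$ transmissions in the stages $(D_{d,j},D_{d,j+1}]$. Block $(d,0)$ contains those in the stages up to $D_{d,1}$. For $j\ge1$, let $n_{d,j}$ be the block size rounded up to a power of two, or zero if the block is empty. Then
$$n_{d,j}\le N_d,\qquad \sum_{d,j}c_dn_{d,j}\le2B.\tag{7}$$

The ladder and the numbers $n_{d,j}$ form the *profile*. There are at most $3^L(3L+2)^{(L+1)J}\le e^\Lambda/2$ profiles. Hence there is an event $\mathcal E$ of probability at least $e^{-\Lambda}$ on which $Z\le B$ and the profile is constant. Let $P^*$ denote probability conditioned on $\mathcal E$.

### 3) The information budget

Let $\pi$ range over $B,B/2,B/4,\dots$, and let $\delta(\pi)$ be the largest $\delta\le L$ with $c_\delta\ge\pi$. Let $A(\pi)$ be the partial schedule consisting of:

- the blocks $(d,j)$ with $j\ge1$ and $\lambda_{d,j}\ge\pi$;
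- the blocks $(d,j)$ with $d\le\delta(\pi)$ and either $j=0$ or $D_{d,j}<N_{\delta(\pi)}$.

It grows as $\pi$ decreases and is eventually the whole schedule. Let $H(\pi)$ be the natural logarithm of the number of its possible values on $\mathcal E$.

A set of size $D$ has at most $(eD/k)^k$ subsets of size at most $k\le D$. A nonempty block of the first kind thus contributes at most $H_{d,j}=n_{d,j}\ln(eD_{d,j+1}/n_{d,j})$ to $H(\pi)$, and
$$\lambda_{d,j}H_{d,j}\le2c_dn_{d,j}+c_dN_d/w_j.$$
For the second kind, write $\delta=\delta(\pi)$. At depth $d$ there are at most $N_d$ transmissions, all within the first $2^8N_\delta^2/N_d$ stages. Since $N_\delta/N_d\ge2^{\delta-d}$, their total contribution is at most
$$\sum_{d\le\delta}N_d\ln\!\big(2^8e(N_\delta/N_d)^2\big)=O(N_\delta).$$
Summing geometric series in $\pi$ and using (6) and (7) gives $\sum_\pi\pi H(\pi)=O(B)$.

Let $P_i$ be the unconditioned law of the row $X'_i$, and define the relative entropy
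$$I_i(\pi)=\mathrm{KL}\big(P^*_{A(\pi),X'_i}\,\big\|\,P^*_{A(\pi)}\otimes P_i\big).$$
By data processing, $I_i(\pi)$ does not decrease as $\pi$ decreases.

For any event $\mathcal F$ of positive probability, the law of $X'$ given $\mathcal F$ has relative entropy $\ln(1/\Pr\mathcal F)$ with respect to $\prod_iP_i$. This is at least the sum of the relative entropies of its rows. Apply this to $\mathcal F=\mathcal E\cap\{A(\pi)=\alpha\}$ and average over $\alpha$. The result is $\sum_iI_i(\pi)\le H(\pi)+\Lambda$.

Put $\pi_0=B/\Lambda$ and $\Phi_i=\sum_{\pi\le\pi_0}\pi I_i(\pi)$. Then
$$\sum_{i\in S}\Phi_i\le\sum_\pi\pi H(\pi)+2\pi_0\Lambda=O(B).\tag{8}$$

We need two consequences of data processing. Consider an event determined by $(A(\pi),X'_i)$. Let $z$ be its probability under $P^*$, and let $z'$ be its probability when the row is replaced by an independent sample from $P_i$. The binary relative entropy is at least $(z'-z)^2/(2z')$ when $z\le z'$, and always at least $z\ln(1/z')-\ln2$. Therefore
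$$z\le s/2,\ \ z'\ge s\quad\Longrightarrow\quad I_i(\pi)\ge s/8,\tag{9}$$
$$z'\le y\quad\Longrightarrow\quad z\,a(y)\le2I_i(\pi)+2.\tag{10}$$

### 4) The plan

Use the ladder of the fixed profile. For every $(d,j)$ with $n_{d,j}>0$, declare the pairs $(d+r,j-r)$ *open*, for $0\le r<j$ and $d+r\le L$. At each open pair, include the service of size
$$v_{d,j}=\max\Big\{1,\ \max_{1\le j'\le j}n_{d,j'}2^{j'-j}\Big\}.$$
Also include $(d,j^*,N_d)$ for every $d$, where $w_{j^*}=\Lambda$. By (6) and (7), the ladder and the services cost $O(B)$.

Let $u_i(t)=P^*(T_i>t)$ and $\Psi_i=h_i\sum_{t=0}^{\theta_i}u_i(t)$. Since $Z\le B$ on $\mathcal E$, we have $\sum_i\Psi_i\le B$. By (8), it remains to find for each node an option with charge $O(\Psi_i+\Phi_i)$.

### 5) The charge of one node

Suppose $u_i(t)\ge s_i(t)/4$ for all $t\le\theta_i$. Since $p_i<8h_i(\theta_i+1)$, solo time $\theta_i$ has charge at most $9G_i(\theta_i+1)\le36\Psi_i$.

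Otherwise let $t_i\le\theta_i$ be the first time with $u_i(t_i)<s_i(t_i)/4$, and put $s=s_i(t_i)>0$. Then
$$G_i(t_i)\le4\Psi_i.\tag{11}$$
Below, "reached" means reached within the first $t_i$ stages.

On $\mathcal E$, these stages contain at most $\min\{t_i,N_{d_i}\}$ transmissions of depth at most $d_i$, and the $k$-th strongest has depth at least $\ell(k)$. So an independent row escapes all of them with probability at least $s$.

Let $\pi^*$ be the largest $\pi\le c_{d_i}$ such that $A(\pi)$ fails to reach node $i$ with $P^*$-probability at most $s/2$. It exists because $u_i(t_i)<s/4$. By (9) and monotonicity,
$$I_i(\pi)\ge s/8\quad\text{and}\quad 2I_i(\pi)+2\le18I_i(\pi)/s\qquad\text{for all }\pi\le\pi^*.\tag{12}$$

**Case 1: $\pi^*\le\pi_0$ and $\pi^*=c_{d_i}$.** Use solo time $t_i$. By (12), $s^2p_i\le2s\pi^*\le16\Phi_i$, and (11) bounds the rest of the charge.

**Case 2: $\pi^*\le\pi_0$ and $\pi^*<c_{d_i}$.** For each block $b$ outside $A(2\pi^*)$, let $z_b$ be the $P^*$-probability that $b$ reaches node $i$. Keep only the blocks with $z_b>0$. By maximality of $\pi^*$,
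$$\sum_bz_b>s/2-s/4=s/4.$$
Each such $b=(d,j)$ has $d\le d_i\le\delta(2\pi^*)$ and $q_{id}>0$. As it lies outside $A(2\pi^*)$, it has $j\ge1$, $\lambda_b\le\pi^*$ and $N_{d_i}\le D_{d,j}<t_i$. The block belongs to $A(\lambda_b)$, and it reaches an independent row with probability at most $n_bq_{id}$. So (10) and (12) give
$$z_b\,a(n_bq_{id})\le18I_i(\lambda_b)/s.\tag{13}$$

For each depth $d$ that occurs, let $j_d$ be the largest $j$ such that $(d,j)$ is open and $D_{d,j}<t_i$. We claim that the prices $\lambda_{d,j_d}$ are distinct. The step $(d,j)\mapsto(d+1,j-1)$, within the valid index range, preserves openness and does not increase $D_{d,j}$. Hence $j_{d'}\ge j_d-(d'-d)$ for $d'>d$. This gives $\lambda_{d',j_{d'}}\le2^{d-d'}\lambda_{d,j_d}$ and proves the claim.

Associate with $b=(d,j)$ the service at $(d,j_d)$, which is a valid option for node $i$. Put $r_b=j_d-j\ge0$. Since $v_{d,j_d}\ge n_b2^{-r_b}$, the charge of this option is at most $G_i(t_i)+s^2f_b$, where
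$$f_b=\lambda_b2^{-r_b}(1+r_b)\,a(n_bq_{id}).$$
Blocks with equal price have different depths, so by the claim they have different $r_b$. Using (13) and $\sum_{r\ge0}(1+r)2^{-r}=4$,
$$\frac s4\min_bf_b\le\sum_bz_bf_b\le\frac{72}s\sum_{\pi\le\pi^*}\pi I_i(\pi)\le\frac{72}s\Phi_i.$$
Some option therefore has charge at most $4\Psi_i+288\Phi_i$.

**Case 3: $\pi^*>\pi_0$.** Here $p_i>c_{d_i}/2>B/(2\Lambda)$. Since node $i$ does not have scale $3\Lambda$, it follows that $h_i<B2^{-3\Lambda}$.

Let $z_d$ be the $P^*$-probability that a depth-$d$ transmission of $A(\pi_0)$ reaches node $i$, and keep only the depths with $z_d>0$. Since $A(\pi_0)$ contains $A(\pi^*)$, we have $\sum_dz_d\ge1/2$. By (10) and (12),
$$\sum_dz_d\frac{c_d}\Lambda a(N_dq_{id})\le\frac43\pi_0\cdot\frac{18I_i(\pi_0)}s.$$
So some $d\le d_i$ satisfies $s^2(c_d/\Lambda)\,a(N_dq_{id})\le48\Phi_i$.

Use the service $(d,j^*,N_d)$. Because $N_L\le8^L\le2^\Lambda$, its time $D=N_d2^\Lambda$ lies in $[N_L,2^{2\Lambda}]$. Thus the option is valid, $s_i(D)\le s$, and $h_iD\le B2^{-\Lambda}\le\pi_0$. By (11) and (12),
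$$G_i(D)\le G_i(t_i)+s^2\pi_0\le4\Psi_i+8\Phi_i.$$
The charge is again $O(\Psi_i+\Phi_i)$. ∎

## Appendix E: Proof of Proposition 1

For every fixed $\eta>0$, set cover with $m$ elements is NP-hard to approximate within $(1-\eta)\ln m$ [14]. Take an instance with $k$ sets and optimum $k^*\le m$, and create one node per element.

At each stage, draw a uniformly random set. Its nodes have threshold $1$, and the other nodes have threshold $m$. A stage is a proactive opportunity with probability $1/2$. Otherwise it is a request in a uniformly random region, with user threshold $y=1/(2km)$. Choose $\mu$ polynomial in $k$ and $m$, and so large that with probability at least $3/4$ every region receives at least $m/y$ requests.

Transmit to each set of an optimal cover at the first free stage that offers it. This takes at most $2km$ stages in expectation, so $W\le k^*+1$.

Now simulate a policy of ratio $\alpha$. With probability at least $1/4$, every region receives at least $m/y$ requests and the cost is at most $2\alpha(k^*+1)$. If that cost is below $m$, then every node was filled and no level of $m$ or more was used. The sets offered at the transmissions of level at least one then form a cover of size at most $4\alpha k^*$. If the cost is at least $m$, any cover with at most $m$ sets meets the same bound.

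Hence $\alpha=o(\log m)$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, and so NP = RP. ∎
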